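# Tower-of-Exponentials Bounds for Free Energy Planning with Dirichlet Beliefs in Episodic Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** MDPs with information-processing constraints and model uncertainty can be solved by a free energy iteration whose convergence guarantee deteriorates as the discount factor approaches one. We determine how far this guarantee can be improved when every policy reaches a goal and the beliefs are Dirichlet with counts of at least one. The dependence on the discount factor can then be removed. However, for fixed temperatures, reward bound, accuracy and maximal total count, the worst-case number of iterations becomes a tower of exponentials of height $D+O(1)$, where $D$ is the distance to the goal. For worlds with two-way moves, constant step cost, equal total counts and action-independent beliefs, we bound the height from both sides by escape rates of the mean model. In a square room of chance tiles we find a sharp threshold in the number of observations. Above it, $O(D^2\log D)$ iterations suffice. At any constant fraction below it, the number needed is a tower of height proportional to $D$.

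## 1 Introduction

Kullback-Leibler costs have entered dynamic programming both as limits on the policy [2] and as a way of expressing distrust in a transition model [3]. Grau-Moya, Leibfried, Genewein and Braun [1] combined the two in a single free energy operator $B$. For rewards bounded by $\eta$ and horizon $H=1/(1-\gamma)$, their convergence proof gives

$$\|F^*-B^i0\|_\infty\le \eta H\,(1-1/H)^i. \tag{1}$$

In navigation tasks that end at a goal, one would like to replace $H$ by the duration of an episode. This is possible when the model is known [4]. It can fail under exponential utility, where the undiscounted value may be infinite [5,6].

The Dirichlet beliefs used in [1] lie between these cases. A biased belief cannot switch off a transition, so the values stay finite. But it can make a transition very unlikely at a cost that is only logarithmic in the value at stake. Each further step away from the goal can therefore exponentiate the value.

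In this paper we turn this observation into matching bounds. Theorem 1 gives the exact largest free energy of an episodic problem. It shows that the rate in (1) remains essentially optimal until $H$ is a tower of exponentials. Policy iteration and the returned policy are affected as well. Theorems 2 and 3 concern worlds made of chance tiles, and describe how the height of the tower depends on the geometry and on the amount of data. To our knowledge, the strongest comparable lower bounds for value iteration in finite stochastic models are doubly exponential [8].

## 2 Background and Notation

States and actions are finite, and $|R_{s,a}^{s'}|\le\eta$. The agent has a prior policy $\rho$ and, for every pair $(s,a)$, a belief $\mu$ over the vector $\theta$ of transition probabilities. We fix $0<\alpha<\infty$ and a real $\beta\ne0$, and write $b=|\beta|\eta>0$. All norms are maximum norms. Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(k+1)=e^{\mathrm{tow}(k)}$, and let $\log^*x$ be the least $k$ with $\mathrm{tow}(k)\ge x$.

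### 2.1 Free Energy Iteration

With $\Lambda_{s,a}(f)=\log\mathbb E_\mu e^{\theta\cdot f}$, the operator of [1] is

$$BF(s)=\frac1\alpha\log\sum_a\rho(a|s)e^{\alpha Q_F(s,a)},\qquad Q_F(s,a)=\frac1\beta\Lambda_{s,a}\big(\beta(R_{s,a}+\gamma F)\big).$$

The policy computed from $F$ is proportional to $\rho\,e^{\alpha Q_F}$. The biased belief $\psi$ is proportional to $\mu\,e^{\beta\theta\cdot(R_{s,a}+\gamma F)}$.

The function $\Lambda$ is convex and monotone and commutes with adding constants. Its gradient is the mean of $\theta$ under the tilted belief. The operator $B$ is monotone and $\gamma$-Lipschitz, and $F^*$ denotes its fixed point. We study

$$I(\epsilon)=\sup_{\gamma<1}\ \min\{i:\|F^*-B^i0\|\le\epsilon\},$$

the best iteration bound that does not involve the discount factor.

### 2.2 Episodic Problems and Chance Worlds

Some states are *goals*. They are absorbing and give no reward, and all value vectors vanish on them. At every other state, each action has a Dirichlet belief on a set of *successors*. The counts are at least $1$ and sum to at most $N$, where $N\ge2$. This covers a uniform prior updated by observations. A single successor describes a deterministic move.

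Goals have level $d(s)=0$. For other states, $d(s)$ is the least $k$ such that every action has a successor of level below $k$. The problem is *episodic of depth $D$* if the largest level is $D<\infty$. We also allow $\gamma=1$, which Proposition 3 will justify.

A *chance world* is an episodic problem in which the beliefs do not depend on the action, every step from a non-goal state has reward $-\eta$, and $\beta<0$. The same analysis covers reward $+\eta$ with $\beta>0$. In the variable $V=\beta F$, the operator becomes

$$TV(s)=b+\Lambda_s(\gamma V).$$

We write $V^\kappa_\gamma\ge0$ for its fixed point when $b$ is replaced by $\kappa\ge0$, and $M(\kappa)=\|V_1^\kappa\|$. We call $W$ a *subsolution* if $W\le TW$. The discount factor in this definition is $1$ unless stated otherwise.

The *ladder* of depth $D$ is the chance world with states $D,\dots,1$ and goal $0$. From state $j$ the agent moves to $j-1$ with probability $\theta\sim\mathrm{Beta}(1,N-1)$, and otherwise returns to $D$.

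## 3 Dirichlet Model Uncertainty in a Single Backup

We first collect the estimates needed for one application of $\Lambda$.

**Proposition 1.** *Let $\theta$ be Dirichlet with counts $\Phi_i\ge1$, total $n$ and mean $p=\Phi/n$. Let $r=\max f-\min f$.*

*(a) The tilted mean $q=\nabla\Lambda(f)$ satisfies $q_i\ge\Phi_i/(n+r)$.*

*(b) We have*
$$\Lambda(f)\ge p\cdot f+\frac{\mathrm{Var}_pf}{2(n+1+2r)}.$$
*In particular, $\Lambda(f)\ge K\log(p\cdot e^{f/K})$ whenever $K\ge n+1+3r$.*

*(c) If $h>0$ and $0<K\le n\big/\big(1+\log\max_i\frac{h_i}{p\cdot h}\big)$, then $\Lambda(K\log h)\le K\log(p\cdot h)$.*

*(d) Let $\bar n\ge\max\{n,2\}$ and $t\ge0$. If one entry of $f$ is at least $\bar n(3+t)$ and all entries are at least $-\bar n(3+e^t)$, then $\Lambda(f)\ge0$.*

*Proof.* Write $\theta_i=\Gamma_i/\sum_j\Gamma_j$ with independent gamma variables of shapes $\Phi_i$. Their sum has mean $n$ and is independent of $\theta$.

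(a) Integration by parts gives $\mathbb E[(\Gamma_i-\Phi_i)G]=\mathbb E[\Gamma_i\partial_iG]$ for $G=e^{\theta\cdot f}$. Since $\Gamma_i\partial_iG=\theta_i(f_i-\theta\cdot f)G$, the tilted belief satisfies

$$\Phi_i=\mathbb E_\psi\big[\theta_i(n+\theta\cdot f-f_i)\big]\le(n+r)q_i. \tag{2}$$

(b) For $0\le t\le1$ let $\ell(t)=\Lambda(tf)-t\,p\cdot f$ and $q_t=\nabla\Lambda(tf)$. Apply the identity in (2) to $tf$, multiply by $f_i$ and sum over $i$. This gives

$$n\ell'(t)+t\ell''(t)=t\,\mathrm{Var}_{q_t}f\ \ge\ t\,\frac n{n+r}\,\mathrm{Var}_pf,$$

where the inequality follows from (a). The left side equals $t^{1-n}(t^n\ell')'$. Integrating twice yields $\ell(1)\ge\mathrm{Var}_pf/[2(n+1)(1+r/n)]$, which implies the first claim.

Taylor's formula gives $K\log(p\cdot e^{f/K})\le p\cdot f+e^{r/K}\mathrm{Var}_pf/(2K)$. The second claim follows from $Ke^{-r/K}\ge K-r$.

(c) Put $x_i=\log(h_i/p\cdot h)$ and $c=K/n\le1/(1+\max_ix_i)\le1$. Computing $\mathbb E e^{c\,\Gamma\cdot x}$ in two ways gives the classical identity

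$$\mathbb E(1-c\,\theta\cdot x)^{-n}=\prod_i(1-cx_i)^{-\Phi_i}.$$

As $e^y\le(1-y/n)^{-n}$ for $y<n$, we obtain $\Lambda(Kx)\le-\sum_i\Phi_i\log(1-cx_i)$.

We have $1-cy\le e^{-y}$ for $y\le0$, and $1-cy\ge1/(1+y)\ge e^{-y}$ for $0\le y\le\max_ix_i$. Comparing derivatives therefore shows that $-\log(1-cx_i)\le c(e^{x_i}-1)$. Hence $\Lambda(Kx)\le K\sum_ip_i(e^{x_i}-1)=0$.

(d) By the gamma representation, every $\theta_i$ stochastically dominates $\mathrm{Beta}(1,\bar n-1)$. Let $\sigma=1/(6+t+e^t)$. With probability at least $\sigma^{\bar n}$, the distinguished entry has weight at least $1-\sigma$, and then $\theta\cdot f\ge\bar n(2+t)$. Thus $\Lambda(f)\ge\bar n(2+t+\log\sigma)\ge0$. ∎

### 3.1 The Tower Recursion

Let $\varphi(u)=-\log\mathbb Ee^{-u\theta}$ for $\theta\sim\mathrm{Beta}(1,N-1)$. This function is increasing and concave, with $\varphi'\le1/2$. The density of $\theta$ is at most $N-1$, and $\theta$ is dominated by an exponential variable of rate $N-1$. Therefore

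$$\log\frac u{N-1}\le\varphi(u)\le\log\Big(1+\frac u{N-1}\Big).$$

Define

$$u_{j+1}=\varphi^{-1}(b+u_j), \tag{3}$$

with $u_0=0$ unless stated otherwise. We write $u_j(\kappa)$ when $b$ is replaced by $\kappa$. This is continuous and nondecreasing in $\kappa$, with $u_j(0)=0$. The bounds on $\varphi$ give

$$\max\{2(b+u_j),\ (N-1)(e^{b+u_j}-1)\}\le u_{j+1}\le(N-1)e^{b+u_j}. \tag{4}$$

So $u_j$ at least doubles in each step, and $u_{j+1}\ge e^{u_j}$ as soon as $be^{u_j}\ge1$. In the other direction, $v_j=u_j+2b+2\log N+1$ satisfies $v_{j+1}\le e^{v_j}$. For any $u_0\ge0$ this gives

$$\log^*u_k\le k+\log^*(u_0+2b+2\log N+1). \tag{5}$$

For fixed $b$ and $N$ we conclude that $\log^*u_D=D+O(1)$.

## 4 Convergence

The recursion (3) describes the worst episodic problem exactly.

**Theorem 1.**

*(a) For every episodic problem of depth $D$ and every $\gamma\le1$,*

$$\|F^*\|\le\frac{u_D}{|\beta|},\qquad\|F^*-B^i0\|\le\frac{u_D}{|\beta|}\Big(1-(N+2b+2u_D)^{-D}\Big)^{\lfloor i/D\rfloor}.$$

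*(b) On the ladder, $\|F^*\|=u_D/|\beta|$ at $\gamma=1$, and $I(\epsilon)\ge(u_D-|\beta|\epsilon)/b$.*

*(c) Let $0<\delta<1$ and $H\le2u_D(\delta b/2)/b$. Suppose that $L=(1-\delta)H-\frac2b\log(1+bH)$ is at least $1$. Then the ladder satisfies, for all $i$,*

$$\|F^*-B^i0\|\ge\tfrac12\,\eta L\,(1-1/L)^i.$$

For fixed $\beta,\eta,N,\epsilon$, parts (a) and (b) show that the worst case has $\log^*I(\epsilon)=D+O(1)$. Part (c) shows that even the leading constant in the rate of (1) is optimal, for large horizons up to a tower of height $D-O(1)$.

The proof rests on Propositions 2–4. The first is stated in a form that we will reuse in Section 5.

**Proposition 2.** *Let $0\le k\le D$. Suppose that $W_0:\mathcal S\to[0,u_0]$ vanishes on $\{d\le k\}$ and that $b+\Lambda_{s,a}(W_0)\le W_0(s)$ for all $a$ whenever $d(s)>k$. Generate $u_k$ from this $u_0$ by (3). Then there is a vector $0\le W\le u_k$ such that $B$ maps the box $\{F:|\beta F|\le W\}$ into itself for every $\gamma\le1$.*

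*Proof.* Set $W(s)=u_k-u_{k-d(s)}$ if $d(s)\le k$, and $W(s)=u_k-u_0+W_0(s)$ otherwise. We claim that $b+\Lambda_{s,a}(W)\le W(s)$ at every non-goal state.

For $d(s)>k$ this holds because $W\le u_k-u_0+W_0$ everywhere. If $d(s)=j$ with $1\le j\le k$, every action has a successor $s'$ with $W(s')\le u_k-u_{k-j+1}$. Since $\theta_{s'}$ dominates $\mathrm{Beta}(1,N-1)$,

$$\Lambda_{s,a}(W)\le u_k-\varphi(u_{k-j+1})=W(s)-b.$$

Jensen's inequality gives $|\Lambda(f)|\le\Lambda(|f|)$. So $|\beta Q_F(s,a)|\le W(s)$ for $F$ in the box. Finally, $BF(s)$ lies between the smallest and the largest $Q_F(s,a)$. ∎

**Proposition 3.** *If $B^jF$ and $B^jF'$ have norm at most $U/|\beta|$ for all $j<D$, then*

$$\|B^DF-B^DF'\|\le(1-c^D)\|F-F'\|,\qquad c=1/(N+2b+2U).$$

*For every $\gamma\le1$, the operator $B$ has a unique fixed point. It attracts all orbits and is continuous in $\gamma$.*

*Proof.* Let $\Delta=\|F-F'\|$. We show by induction that $|B^jF-B^jF'|\le(1-c^j)\Delta$ on $\{d\le j\}$. This is trivial for $j=0$.

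Along the segment between $B^jF$ and $B^jF'$, Proposition 1(a) gives every successor tilted probability at least $c$. At a non-goal state of level at most $j+1$, every action has a successor of level at most $j$. Hence every action value differs by at most $\Delta-c\cdot c^j\Delta$, and the same holds after the soft maximum.

Proposition 2 with $k=D$ and $u_0=0$ provides an invariant box, on which $B^D$ is a contraction. So a fixed point exists. Every other orbit stays bounded because $B$ is nonexpansive, and hence converges to it by the estimate just proved. Continuity in $\gamma$ follows from uniqueness and compactness of the box. ∎

It follows that $F^*$ lies in every box given by Proposition 2. In a chance world, monotonicity also shows that every subsolution lies below the fixed point. The next proposition relates the size of the values to the number of iterations.

**Proposition 4.** *In a chance world, for every $b'>b$,*

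$$\frac{M(b)-|\beta|\epsilon}b\le I(\epsilon)\le1+\frac{M(b')}{b'-b}\log^+\frac{M(b')^2}{(b'-b)|\beta|\epsilon}.$$

*Proof.* The lower bound follows from $T^i0\le bi$ and continuity at $\gamma=1$.

For the upper bound, work on the non-goal states. Let $J\ge0$ be the Jacobian of $T$ at $V^b_\gamma$, and let $Y=V^{b'}_\gamma-V^b_\gamma$, so that $0\le Y\le M(b')$. Convexity gives $Y\ge(b'-b)+JY$. Hence

$$Y\ge b'-b,\qquad JY\le\Big(1-\frac{b'-b}{M(b')}\Big)Y.$$

Again by convexity, the errors $e_i=V^b_\gamma-T^i0\ge0$ satisfy $e_{i+1}\le Je_i$. The claim follows from $e_0\le M(b')Y/(b'-b)$. ∎

*Proof of Theorem 1.* Part (a) follows from Propositions 2 and 3 with $k=D$ and $u_0=0$.

For (b), substitute $V(D-j)=u_D-u_j$ into the ladder equation at $\gamma=1$. For $j<D$,

$$TV(D-j)=b+u_D-\varphi(u_{j+1})=V(D-j).$$

So $V$ is the fixed point, and Proposition 4 applies.

For (c), choose $\kappa\le\delta b/2$ with $u_D(\kappa)=(1-\delta)bH/2$. Discounting lowers $\Lambda(V_1^\kappa)$ by at most $(1-\delta)b/2$. Thus $V^\kappa_1$ is a subsolution for cost $b/2$ and discount $\gamma$. On non-goal states,

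$$V^{b/2}_\gamma\ge u_D(\kappa)-u_{D-1}(\kappa)\ge u_D(\kappa)-\log(1+u_D(\kappa))\ge bL/2.$$

The map $\kappa\mapsto V^\kappa_\gamma$ vanishes at $0$. It is convex, because every iterate started at $0$ is convex in $\kappa$. Its slope on $[b/2,b]$ is therefore at least $L$.

Put $\kappa_i=b-\frac b2(1-1/L)^i$. We have $0\le V_\gamma^{\kappa_0}$, and $T^i0\le V^{\kappa_i}_\gamma$ implies

$$T^{i+1}0\le V^{\kappa_i}_\gamma+(b-\kappa_i)\le V^{\kappa_{i+1}}_\gamma.$$

Hence $V^b_\gamma-T^i0\ge(b-\kappa_i)L$ for all $i$. Dividing by $|\beta|$ completes the proof. ∎

### 4.1 Consequences for Policies and Other Algorithms

*Policy iteration* starts from $F_0=0$ and lets $F_{j+1}$ be the exact free energy of the policy and biased belief computed from $F_j$.

The *fork* has $\beta<0$ and a start state with two actions of equal prior probability and zero reward. One action leads to state $D$ of a *short* ladder of depth $D$ with step reward $-\eta$. The other leads to state $D+2$ of a *long* ladder of depth $D+2$ with step reward $-\eta/2$.

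**Corollary 1.**

*(a) On the ladder, policy iteration satisfies $\|\beta F_j\|\le(N+b+D)^{(D+2)^j}$. For fixed $b,N$ and $\gamma$ close to $1$, it therefore needs a tower of height $D-O(1)$ rounds to reach half of $\|F^*\|$.*

*(b) In the fork at $\gamma=1$, the optimal policy gives the long ladder odds at most $e^{-\alpha u_D/|\beta|}$. The policy computed from $B^i0$ gives it odds at least $e^{\alpha\eta i/4}$ for every $i\le u_D(b/4)/b$.*

*(c) For $\gamma$ close to $1$, consider an algorithm that accesses beliefs only by sampling. Suppose that it names the more probable action of the optimal policy with probability at least $2/3$, both in the fork and in every variant with one belief replaced by an arbitrary distribution. Then it needs $u_D(b/2)/(3N)$ samples in the worst case.*

*Proof.* (a) Let $V_j=\beta F_j$. The operator $T$ is the maximum over $\psi$ of the affine evaluation operators, and $T0\ge0$. The usual policy improvement argument gives $0\le V_j\le V_{j+1}$.

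By Proposition 1(a), the $j$th biased belief advances on each rung with probability at least $1/(N+\|V_j\|)$. Dropping the information cost and bounding the expected episode length gives $\|V_{j+1}\|\le bD(N+\|V_j\|)^D$. So $a_j=N+b+D+\|V_j\|$ satisfies $a_{j+1}\le a_j^{D+2}$.

(b) Since $\varphi'\le1/2$, induction gives $u_{j+1}(b/2)\ge u_j(b)+b$. By (4), $u_{D+2}(b/2)\ge2u_D(b)$, which proves the first claim.

After $i$ iterations, the long ladder has $V\le bi/2$. On the short ladder choose $\kappa_i\le b/4$ with $u_D(\kappa_i)=3bi/4$. If $T^i0\ge V_1^{\kappa_i}$, then on non-goal states

$$T^{i+1}0\ge V_1^{\kappa_i}+3b/4\ge V_1^{\kappa_{i+1}},$$

because each $u_j$ is nondecreasing in $\kappa$. So state $D$ of the short ladder has $V\ge3bi/4$, which proves the second claim.

(c) At state $1$ of the short ladder, mix the belief with an atom at $\theta=0$ of weight

$$\sigma=e^{-b/2-u_{D-1}(b/2)}\le N/u_D(b/2).$$

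For large $H$, set $W(D-j)=bH/2-u_j(b/2)$ for $j<D$. This vector satisfies $b/2+\Lambda(W)\ge W$, by (3) at states $2,\dots,D$ and by the atom at state $1$. Discounting costs at most $b/2$, so $W$ is a subsolution for discount $\gamma$.

The short ladder now has $V(D)\ge bH/2$, while the long one stays bounded. For $\gamma$ close to $1$ the preferred action is therefore reversed. With $m$ samples, the outputs on the two problems differ by at most $m\sigma$ in total variation. Hence $m\sigma\ge1/3$. ∎

## 5 Examples: Grid Worlds

The effect is visible in very small problems. Take uniform beliefs ($N=2$) and the values $\beta=-400$ and $\eta=0.01$ used for pessimism and step cost in [1]. Then $b=4$, and Theorem 1(b) gives the following figures for the ladder.

| Depth $D$ | Mean-model episode length | $u_D$ | Lower bound on $I(0.01)$ |
|---|---|---|---|
| 1 | 2 | $\approx54.6$ | $12$ |
| 2 | 6 | $\approx2.8\cdot10^{25}$ | $10^{24}$ |
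| 3 | 14 | $>10^{10^{25}}$ | $10^{10^{25}}$ |

The simulations in [1] use $\gamma=0.9$, where (1) guarantees fast convergence. We now show that towers occur as $\gamma\to1$ even without resets, and even with large amounts of data.

### 5.1 The Role of the Geometry

A chance world is *two-way* if, whenever a non-goal state $z$ is a successor of $y$, the state $y$ is also a successor of $z$. This holds for any maze of chance tiles that push the agent to an adjacent tile.

Let $P$ be the mean model and $p_{\min}$ its smallest positive entry. For $k<D$, let $e^{-\lambda_k}$ be the spectral radius of $P$ restricted to $\{d>k\}$. Thus $\lambda_k$ is the rate at which the mean model escapes from the region beyond distance $k$.

**Theorem 2.** *Consider a two-way chance world with total count $N$ at every non-goal state.*

*(a) If $N\lambda_k\le b/26$, then $M(b)\ge N\,\mathrm{tow}(k)$.*

*(b) If $N\lambda_k\ge2b\log(e/p_{\min})$, then $\log^*M(b)\le k+\log^*C$, where $C$ is bounded by a fixed polynomial in $|\mathcal S|$, $N$, $b$ and $1/b$.*

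The height of the tower is thus the distance from the goal of the farthest region that retains the mean model for about $N/b$ steps. This description is exact up to a factor $O(\log(e/p_{\min}))$ in that time and the additive term $\log^*C$. Proposition 4 transfers the bounds to $I(\epsilon)$, with $2b$ in place of $b$ for the upper bound.

*Proof.* (a) Let $h\ge0$ be a Perron vector on $\{d>k\}$, extended by zero, with $\max h=1$. Then $Ph=e^{-\lambda_k}h$ on $\{d>k\}$. Put $K=26N$ and $G_j=\sum_{i<j}(3+\mathrm{tow}(i))$, so that $G_1=4$.

Let $\ell(x,y)$ be the length of a shortest path from $x$ to $y$. For $h(x)>0$ define

$$W_x(y)=K\log h(x)+N\big(G_{k+1}-G_{\ell(x,y)}\big),$$

with $W_x(y)=-\infty$ if there is no path. Let $W=\max\{0,\max_xW_x\}$. This vector vanishes at goals, since there $\ell\ge k+1$, and $\|W\|\ge N\,\mathrm{tow}(k)$. It remains to show that $W$ is a subsolution. This is clear where $W(y)=0$, so let $W(y)=W_x(y)$ for some $x$.

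Suppose first that $j=\ell(x,y)\ge1$. The predecessor of $y$ on a shortest path is also a successor of $y$. Its value exceeds $W(y)$ by at least $N(3+\mathrm{tow}(j-1))$. No successor falls short of $W(y)$ by more than $N(3+\mathrm{tow}(j))$. Proposition 1(d) gives $\Lambda_y(W)\ge W(y)$.

Suppose now that $x=y$. For successors $z$ put

$$f(z)=\max\{K\log(h(z)/h(y)),\ -4N\}.$$

Comparison with $W_z(z)$ and $W_y(z)$ shows that $W(z)-W(y)\ge f(z)$. If $h(z)>0$, then $\ell(z,y)\le1$, and $W(y)\ge W_z(y)$ gives $f(z)\le4N$. So $f$ has range at most $8N$, and Proposition 1(b) yields

$$\Lambda_y(W)-W(y)\ge K\log\frac{Ph(y)}{h(y)}=-K\lambda_k\ge-b.$$

(b) Put $K=N/\log(e/p_{\min})$ and $\lambda=b/K\le\lambda_k/2$. Let $h(s)=\mathbb E_se^{\lambda\tau}\ge1$, where $\tau$ is the time at which the mean model first enters $\{d\le k\}$. Then $h=e^\lambda Ph$ on $\{d>k\}$. Since $h(z)/Ph(s)\le1/p_{\min}$ for every successor $z$ of $s$, Proposition 1(c) shows that $W_0=K\log h$ satisfies the hypothesis of Proposition 2.

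To bound $h$, apply Cramer's rule to this linear system. Every eigenvalue of its matrix has modulus at least $1-e^{-\lambda}$. Every row in the numerator has $\ell_1$-norm at most $1+e^\lambda$. Hence

$$h\le\Big(\frac{1+e^\lambda}{1-e^{-\lambda}}\Big)^{|\mathcal S|}\le\big(2e^\lambda(1+1/\lambda)\big)^{|\mathcal S|}.$$

We may therefore take $u_0=|\mathcal S|\big(b+N\log(2+2N/b)\big)$, and (5) concludes the proof. ∎

### 5.2 The Number of Observations

In a square room the threshold can be located exactly. The chance tiles are the points $x\in\mathbb Z^2$ with $\|x\|<D$, and the points with $\|x\|=D$ are goals. Each tile has count $N/4\ge1$ for each of its four neighbours. The mean model is simple random walk, with episodes of length $\Theta(D^2)$ from the centre. Define

$$N_c=\frac{8\,|\beta|\,\eta\,D^2}{\pi^2}.$$

**Theorem 3.** *Fix $\beta$, $\eta$ and $\epsilon$, and let $D\to\infty$ with $N/N_c\to\nu$.*

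*(a) If $\nu>1$, then $M(b)=\Theta(D^2)$ and $I(\epsilon)=O(D^2\log D)$.*

*(b) If $0\le\nu\le1$, then*

$$\lim\frac{\log^*M(b)}D=\lim\frac{\log^*I(\epsilon)}D=1-\sqrt\nu.$$

For example, at $N=0.81N_c$ every transition probability has posterior standard deviation $O(1/D)$. Yet the number of iterations is a tower of height about $D/10$.

*Proof.* **Upper bounds.** Let $m=\lfloor cD\rfloor$ with $0<c\le1$ and $c<\sqrt\nu$. Choose $\delta>0$ so that $(1+\delta)c^2/(1-\delta)^2<\nu$, and put $b'=(1+\delta)b$. On $\|x\|\le m$ define

$$h(x)=\frac{\cos(\omega x_1)\cos(\omega x_2)}{\cos^2(\omega m)},\qquad\omega=\frac{(1-\delta)\pi}{2m}.$$

Then $1\le h=O(1)$, and $\log h$ changes by $O(1/D)$ between neighbours. Moreover, $Ph=h\cos\omega$ on $\|x\|<m$. The constant $K=-b'/\log\cos\omega$ satisfies

$$K/N_c\to(1+\delta)c^2/(1-\delta)^2.$$

So Proposition 1(c) applies for large $D$ and gives $b'+\Lambda_x(K\log h)\le K\log h(x)$ on $\|x\|<m$. Replacing $K\log h$ by $0$ on $\|x\|\ge m$ preserves this inequality. Proposition 2 therefore applies with cost $b'$, $k=D-m$ and $u_0=O(D^2)$.

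If $\nu>1$, take $c=1$. Then $M(b')=O(D^2)$, and Proposition 4 bounds $I(\epsilon)$. By Jensen's inequality, $b$ times the mean episode length is a subsolution, so $M(b)=\Omega(D^2)$. This proves (a).

If $0<\nu\le1$, then (5) gives $\log^*M(b')\le(1-c)D+o(D)$. Proposition 4 gives the same bound for $\log^*I(\epsilon)$, and we let $c\uparrow\sqrt\nu$. For $\nu=0$, use Theorem 1(a) and (5).

**Lower bounds.** It suffices to treat $\nu<1$. Fix $\nu<\nu'<1$ and put $\bar n=\nu'N_c/2$, so that $\bar n\ge N/2+1$ for large $D$. Now let $\omega=\sqrt{b/\bar n}$, which gives $\pi/(2\omega)=\sqrt{\nu'}D$. Define

$$v(z)=\omega^2+\frac{z^2}{1+4z},\qquad z_0=0,\qquad z_j=\begin{cases}z_{j-1}+v(z_{j-1})&\text{if }z_{j-1}<4,\\3+e^{z_{j-1}-3}&\text{otherwise,}\end{cases}$$

and $g(j)=\bar n\sum_{i<j}z_i$. For $\zeta\sim\mathrm{Beta}(N/4,N/4)$ and $y\in\mathbb Z$, put

$$A(y,\zeta)=g(|y|)-\zeta g(|y+1|)-(1-\zeta)g(|y-1|).$$

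We claim that

$$\log\mathbb Ee^{A(y,\zeta)}\ge-b/2. \tag{6}$$

For $y=0$ we have $A=0$. For $|y|=j\ge1$, the left side is $\Lambda(f)$ with $f=(\bar nz_{j-1},-\bar nz_j)$. If $z_{j-1}\ge4$, then (6) follows from Proposition 1(d). Otherwise $f$ has range $r\ge2\bar nz_{j-1}$ and variance $r^2/4$, and Proposition 1(b) gives

$$\Lambda(f)\ge-\frac{\bar n}2v(z_{j-1})+\frac{r^2}{8(\bar n+2r)}\ge-\frac{\bar n\omega^2}2=-\frac b2.$$

Now let $W(x)=2[g(D)-g(|x_1|)-g(|x_2|)]$. The Dirichlet vector of a tile splits into three independent parts: the probability $\xi$ of a horizontal move, which has mean $1/2$, and two proportions $\zeta_1,\zeta_2$ distributed as $\zeta$. In these terms,

$$\theta\cdot W-W(x)=2\xi A(x_1,\zeta_1)+2(1-\xi)A(x_2,\zeta_2).$$

Jensen's inequality in $\xi$, followed by (6), gives $\Lambda_x(W)\ge W(x)-b$. Since $W\le0$ at goals, $\max\{W,0\}$ is a subsolution. Hence $M(b)\ge2g(D)\ge2\bar nz_{D-1}$.

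It remains to count the steps until $z_j\ge4$. Let $\sigma=D^{-1/3}$. For large $D$ and $z\le\sigma$ we have $v(z)\le\sigma$. Since $0\le v'(t)\le2t$, it follows that $v\le(1+4\sigma)v(z)$ on $[z,z+v(z)]$. Each step starting at some $z\le\sigma$ thus contributes at least $1/(1+4\sigma)$ to

$$\int_0^{2\sigma}\frac{dt}{v(t)}\le(1+8\sigma)\int_0^\infty\frac{dt}{\omega^2+t^2}=(1+8\sigma)\sqrt{\nu'}\,D.$$

Every later step below $4$ adds at least $\sigma^2/5$, so there are $O(D^{2/3})$ of those. We obtain $z_{j_0}\ge4$ for some $j_0\le(\sqrt{\nu'}+o(1))D$. From there on, $z_{j_0+i}\ge3+\mathrm{tow}(i)$.

Therefore $M(b)\ge\mathrm{tow}(D-1-j_0)$. Proposition 4 gives the corresponding bound for $I(\epsilon)$, and letting $\nu'\downarrow\nu$ finishes the proof. ∎

## 6 Discussion and Conclusions

For episodic problems with Dirichlet beliefs, the convergence guarantee of [1] can be made independent of the discount factor, but in the worst case only at the price of a tower of exponentials. Data remove the tower once there is enough of it. In the square room, the required amount is $8|\beta|\eta D^2/\pi^2$ observations per tile, to leading order.

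Earlier lower bounds for value iteration concern other models and grow more slowly. They are exponential for simple stochastic games [7] and for entropy games [9]. Hansen, Ibsen-Jensen and Miltersen [8] proved matching doubly exponential bounds for value and strategy iteration in concurrent reachability games. Their Purgatory games have the same advance-or-restart structure as our ladder, and they too bound strategy iteration through the smallest probability in use. The tower comes from the logarithmic price of biasing a Dirichlet belief.

Under exponential utility, finiteness of the total reward is governed by a spectral radius [5,6]. Theorems 2 and 3 are a counterpart for uncertainty about the model. The ratio $|\beta|/N$ acts as the risk parameter, and a finite tower takes the place of an infinite value. The layer argument in Proposition 3 is the standard one for stochastic shortest paths [4].

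The logarithmic price itself reflects the known large deviation principle for Dirichlet posteriors [10]. Perrault et al. [11] proved a non-asymptotic upper bound on $\Lambda$ from which Proposition 1(c) can also be derived. The identity in our proof of that part is a case of the Cifarelli–Regazzini formula [12]. Differential equations for the moment generating function were used by Marchal and Arbel [13] to obtain sub-Gaussian upper bounds.

Our results have several limits. The two iteration bounds in Theorem 1 differ by a power of order $D$, although they agree on the height up to an additive constant. Theorems 2 and 3 require action-independent beliefs and a constant step cost. The recursion draws a new model at every step, and objectives that draw it only once behave differently [14]. The sampling bound, which restricts the sampling-based extension suggested in [1], applies only to algorithms that must also handle a non-Dirichlet belief. Finally, we prove no lower bound for methods that know the counts and represent large values symbolically. How efficiently such methods can find the optimal policy is left open.
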